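# Smaller exponents for parametric global minimum cuts in graphs and bounded-rank hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the cuts of an $n$-node graph or bounded-rank hypergraph that are globally minimum for some linear combination of $k$ edge cost functions, where $k\ge2$ is fixed. The cost functions may have any sign, but the combination must give nonnegative edge costs and positive cut costs. For graphs with $m$ edges, Aissi, Mahjoub, McCormick and Queyranne bounded this number by $O(m^kn^2\log^{k-1}n)$. Karger obtained $O(n^{k+1})$ when costs and parameters are nonnegative. We prove the bounds $\tilde O(n^k)$ and $O(n^{0.999k+7})$ in the general case, and $O(n^{0.995k+2})$ in the nonnegative case. We also construct graphs with positive costs whose optimum cost function has $\Omega(n^{(2+\kappa)\lfloor k/4\rfloor})$ facets, for an absolute constant $\kappa>0$. For large $k$, the true exponent divided by $k$ is therefore bounded away from both $1$ and $1/2$, the values given by Karger's upper and lower bounds.

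**Keywords** Parametric optimization · Multiobjective optimization · Global minimum cut

**Mathematics Subject Classification** 90C31 · 90C29 · 05C40 · 52C45

## 1 Introduction

We study how many cuts can become globally minimum when edge costs depend linearly on several parameters. Let $G=(V,E)$ be a hypergraph with $n$ nodes and $m$ edges. It has *rank* $\rho$ if no edge contains more than $\rho$ nodes, so graphs are the case $\rho=2$. A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$, and $\delta(X)$ is the set of edges that meet both $X$ and its complement. For edge costs $w$ we put $w(X)=\sum_{e\in\delta(X)}w(e)$ and $\lambda(w)=\min_Xw(X)$.

Given cost functions $c^1,\dots,c^k:E\to\mathbb R$, write $c(e)=(c^1(e),\dots,c^k(e))$ and $c_\mu(e)=\langle\mu,c(e)\rangle$. The *relevant region* is
$$M=\{\mu\in\mathbb R^k:\ c_\mu(e)\ge0\text{ for all }e\in E,\ \ \lambda(c_\mu)>0\}.$$
Let $\mathcal S$ be the set of cuts that minimize $c_\mu$ for some $\mu\in M$. This is the homogeneous form of the problem of Aissi, Mahjoub, McCormick and Queyranne [1], who fix $\mu_k=1$ and call these cuts *supported non-dominated* (SND). The number of facets of the concave function $\mu\mapsto\lambda(c_\mu)$ over $M$ is the *combinatorial facet complexity*. It is at most $|\mathcal S|$.

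Throughout, $k\ge2$ and $\rho\ge2$ are fixed, and $n$ is large in terms of them. Hidden constants may depend on $k$ and $\rho$. The notation $\tilde O$ also hides a power of $\log n$.

Mulmuley [14] gave the first polynomial bound, for graphs with two cost functions. The main result of [1, Theorem 4] is
$$|\mathcal S|=O(m^kn^2\log^{k-1}n),$$
with an extra factor $n^\epsilon$, for any $\epsilon>0$, when $\rho\ge5$. For nonnegative costs and parameters, Karger [9] improved this to $O(n^{k+1})$ by interleaving random contraction sequences. He also gave graphs with $\Omega(n^{k/2})$ parametric minimum cuts. See [5] for the hypergraph version, and [2, 7] for later algorithmic work. For costs of arbitrary sign, one can triangulate the parameter cone and apply Karger's bound in each piece, which gives $O(m^{\lfloor(k-1)/2\rfloor}n^{k+1})$. The larger class of Pareto optimal cuts, for nonnegative costs, has $O(n^{3k-1})$ members and can have $\Omega(n^k)$, as shown by Beideman, Chandrasekaran and Xu [5].

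Our first result is that $|\mathcal S|=\tilde O(n^k)$ for every fixed $k\ge2$, with costs of any sign. Our second is that $|\mathcal S|=O(n^{0.999k+7})$ under the same assumptions. This improves on the first only for very large $k$, but it shows that the coefficient of $k$ in the exponent is less than 1. In particular, for large $k$ the worst-case number of SND cuts is polynomially smaller than that of Pareto optimal cuts.

Section 2 collects two tools, and Sect. 3 proves the bound $\tilde O(n^k)$. Section 4 contains the counting argument that lowers the coefficient of $k$, and applies it to nonnegative costs. Section 5 extends it to costs of arbitrary sign. Section 6 shows that the coefficient cannot be lowered to $1/2$.

## 2 Near-minimum cuts and sparsification

By *random contraction* we mean the following process. While more than $5\rho$ nodes remain, choose a non-loop edge with probability proportional to its cost, and merge its nodes. The outcome is a partition of $V$ into at most $5\rho$ blocks. A cut *survives* if it is a union of blocks.

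The next lemma goes back to Karger and Stein [10] for graphs, and to Kogan and Krauthgamer [11] and Aissi et al. [1] for hypergraphs. We need a constant that is uniform in $\alpha$, so the Appendix gives a proof.

**Lemma 1** *Let $w\ge0$, $\lambda(w)>0$ and $1\le\alpha\le2$. Every cut with $w(X)\le\alpha\lambda(w)$ survives with probability at least $n^{-2\alpha}$. Hence there are at most $2^{5\rho}n^{2\alpha}$ such cuts.*

To remove the dependence on $m$ we use a theorem of Jambulapati, Lee, Liu and Sidford [8, Theorem 1.1]. For seminorms $N_1,\dots,N_m$ on $\mathbb R^d$ and $0<\epsilon<1$, there are multipliers $\omega_i\ge0$, of which $O(\epsilon^{-2}d\log(d/\epsilon)\log^{2.5}d)$ are nonzero, such that $|\sum\omega_iN_i-\sum N_i|\le\epsilon\sum N_i$ everywhere. One application of this theorem serves all parameter values at once.

**Lemma 2** *Let $\epsilon=1/\log^2n$. There is a rank-$\rho$ hypergraph on $V$, with $L=\tilde O(n)$ edges and $k$ cost functions, in which every $X\in\mathcal S$ has a parameter vector $\mu$ satisfying*
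$$c_\mu\ge0,\qquad\lambda(c_\mu)\ge1,\qquad c_\mu(X)\le1+3\epsilon.\tag{1}$$

*Proof* For $Z\in(\mathbb R^k)^V$ let $N_e(Z)=\max_{u,v\in e}|\langle c(e),Z_u-Z_v\rangle|$. Apply the theorem with $d=kn$, replace $c(e)$ by $\omega_ec(e)$, and delete the edges with $\omega_e=0$.

Let $\mu\in M$, and let $Z$ equal $\mu$ on a cut $Y$ and $0$ elsewhere. Then $N_e(Z)=c_\mu(e)$ for $e\in\delta(Y)$, and $N_e(Z)=0$ otherwise. So for every $\mu\in M$ all cut costs are preserved within a factor $1\pm\epsilon$. Rescaling $\mu$ gives (1). ∎

We also use the standard greedy bound for hitting sets. If a family consists of $L^{O(1)}$ subsets of an $L$-set, each of size at least $\ell$, then some set of size $O((L/\ell)\log L)$ meets all of them.

## 3 Minimum cuts with edge costs of arbitrary sign

As in [1], we divide the parameter space by hyperplanes on which an edge cost takes one of a geometric sequence of values. A cell in which $\ell$ edges have costs comparable to the minimum cut contributes $O(\ell^2)$ cuts. We show that $\tilde O(L^{k-1}/\ell)$ such cells suffice, by moving each parameter vector to the boundary of one of a few convex sets.

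We then use the zone theorem of Aronov, Pellegrini and Sharir [3]: in an arrangement of $N$ hyperplanes in $\mathbb R^d$, the boundary of a convex set meets $O(N^{d-1}\log N)$ cells.

**Theorem 3** *For fixed $k,\rho\ge2$, every rank-$\rho$ hypergraph with $k$ real edge cost functions satisfies $|\mathcal S|=\tilde O(n^k)$.*

*Proof* We work in the hypergraph of Lemma 2. By passing to the span of the vectors $c(e)$, assume that they span $\mathbb R^D$, where $D\le k$. If $D=1$, all vectors $\mu$ in (1) are positive multiples of each other, and Lemma 1 gives $O(n^2)$ cuts. So let $D\ge2$. The polyhedron
$$P=\{\mu\in\mathbb R^D:\ c_\mu\ge0,\ \lambda(c_\mu)\ge1\}$$
contains no line, and is closed under scaling by factors at least 1.

Put $\tau=\epsilon/L$. The *levels* are the numbers $\tau(1+\epsilon)^t$, $t=0,1,\dots$, up to the first one that exceeds 2. There are $\tilde O(1)$ levels. Call $e$ *medium* at $\mu$ if $\tau\le c_\mu(e)\le2$, and let $\ell(\mu)$ be the number of medium edges. Edges cheaper than $\tau$ have total cost at most $\epsilon$. Hence $\ell(\mu)\ge1$ whenever $\mu\in P$ and some cut costs at most 2.

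Only $O(L^D)$ sets occur as the set of medium edges. So for each integer $i$ with $1\le2^i\le L$ there is a set $A_i$ of $\tilde O(L/2^i)$ edges that contains a medium edge at every $\mu$ with $\ell(\mu)\ge2^i$.

Fix $X\in\mathcal S$, start from the vector $\mu$ in (1), and repeat the following round.

1. Choose $i$ with $2^i\le\ell(\mu)<2^{i+1}$, and a medium edge $e\in A_i$.
2. Scale $\mu$ by a factor in $[1,1+\epsilon]$ so that $c_\mu(e)$ equals a level $\theta$. Let $H=\{\nu:c_\nu(e)=\theta\}$.
3. Replace $\mu$ by a vertex of $P\cap H$ that minimizes the cost of $X$.
4. Stop if $\ell(\mu)<2^{i+1}$.

The index $i$ increases from round to round, so there are $O(\log n)$ rounds. Each multiplies the cost of $X$ by at most $1+\epsilon$, so this cost remains $1+O(1/\log n)$. Let $\mu_X$ be the final vector, and assign $X$ to the final pair $(i,H)$. For each $i$ there are $\tilde O(L/2^i)$ possible hyperplanes $H$.

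Now fix $(i,H)$. Divide $H$ by the hyperplanes $c_\nu(f)=\theta'$, for all levels $\theta'$ and all edges $f$ whose cost is not constant on $H$. Here we decrease the levels $\theta'$ by a common factor close to 1, so that no point $\mu_X$ lies on a dividing hyperplane. All points $\mu_X$ assigned to $(i,H)$ lie on the boundary of $P\cap H$ in the $(D-1)$-dimensional space $H$. By the zone theorem they occupy $\tilde O(L^{D-2})$ cells.

Consider one occupied cell, and let $\nu$ be one of the assigned points in it. Suppose $\mu_X$ lies in the same cell. Every $f\in\delta(X)$ has $c_{\mu_X}(f)\le2$, and so $c_\nu(f)\le(1+\epsilon)c_{\mu_X}(f)+\tau$. Thus $c_\nu(X)\le\alpha$ for some $\alpha=1+O(1/\log n)<2$.

Contract all edges with $c_\nu(f)>2$. None of these cuts $X$ is lost. Since $\lambda(c_\nu)\ge1>\epsilon$, each remaining node lies in a medium edge, so at most $\min\{n,\rho2^{i+1}\}$ nodes remain. As $n^{2\alpha-2}=O(1)$, Lemma 1 bounds the number of cuts in this cell by $O(4^i)$. Altogether,
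$$|\mathcal S|\le\sum_{2^i\le L}\tilde O\!\left(\frac L{2^i}\cdot L^{D-2}\cdot4^i\right)=\tilde O(L^D)=\tilde O(n^k).\qquad∎$$

For $k=2$ this is tight up to logarithmic factors, since a cycle with unit costs has $\Theta(n^2)$ minimum cuts.

## 4 A smaller exponent for nonnegative edge cost functions

Let $E_1,\dots,E_k$ be ordered lists of edges on $n$ nodes. For an integer vector $y$, let $E(y)$ be the multiset consisting of the first $y_j$ edges of each list $E_j$. The components of $E(y)$ form a *prefix partition* of the nodes.

Karger's argument [9] reduces the count of SND cuts to a count of prefix partitions with few blocks, which it bounds by $O(n^{k-1})$. We improve the latter bound for large $k$. Our strategy is to branch on which list first reaches a chosen node $v$. A volume-like potential is divided exactly among the branches. For a suitable $v$, a constant share of it falls on the branch in which $v$ stays isolated, and that branch uses up one of the few blocks.

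Put $\gamma=0.995$. We begin with two estimates.

**Lemma 4** *Let $\theta\ge0$, and let $Y$ take the values $t=0,\dots,\ell$ with probabilities proportional to $e^{-\theta t}$. Write $F(t)=\Pr[Y<t]$ and $\bar F=1-F$. Then*
$$\sum_{t=1}^\ell\ln\frac1{F(t)}\le2\,\mathbb EY,\qquad\sum_{t=1}^\ell\big(\bar F(t)^\gamma-\bar F(t)\big)\le\frac{(1-\gamma)\mathbb EY+1}\gamma.$$

*Proof* For the uniform distribution on $\{0,\dots,s\}$, whose mean is $s/2$, the first sum is
$$\ln\frac{(s+1)^s}{s!}=\sum_{i=1}^si\ln(1+1/i)\le s.$$
The probabilities of $Y$ are nonincreasing, so $Y$ is a mixture of such distributions. The first inequality follows from the convexity of $-\ln$.

For the second, extend $\bar F$ to real $t\in[0,\ell+1]$ by the formula $(e^{-\theta t}-e^{-\theta(\ell+1)})/(1-e^{-\theta(\ell+1)})$, or linearly if $\theta=0$. Set it to zero for larger $t$. This function is nonincreasing and log-concave with $\bar F(0)=1$, so $\bar F(t)^\gamma\le\bar F(\gamma t)$. Therefore
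$$\sum_{t\ge1}\bar F(t)^\gamma\le\int_0^\infty\bar F(\gamma t)\,dt\le\frac{1+\mathbb EY}\gamma.$$
Now subtract $\sum_{t\ge1}\bar F(t)=\mathbb EY$. ∎

**Proposition 5** *For fixed positive integers $k$ and $r$, any $k$ lists of edges or hyperedges on $n$ nodes have $O(n^{\gamma k})$ prefix partitions with at most $r$ blocks.*

*Proof* Replacing a hyperedge by the edges of a path through its nodes loses no prefix partition. Neither does deleting an edge whose ends coincide or are joined by earlier edges of the same list. So we may assume, here and in every subproblem, that each list is a forest. Let the lengths be $\ell_1,\dots,\ell_k\le n-1$, and define
$$\Psi=\min_{\theta\ge0}\ e^{\theta n}\prod_{j=1}^k\sum_{t=0}^{\ell_j}e^{-\theta t}.\tag{2}$$
Then $1\le\Psi\le n^k$, and $\Psi$ is nondecreasing in $n$ and in each $\ell_j$.

Let $A$ be the number of partitions of a set of size $1000k$, and put $A_r=1000^rA$. We prove by induction on $n$, for all $r\ge0$, that at most $A_r\Psi^\gamma$ prefix partitions have at most $r$ blocks. This is clear if $n\le1000k$ or $r=0$, so assume otherwise.

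Take $\theta$ attaining (2), and let $Y_j$ be as in Lemma 4 with $\ell=\ell_j$. The logarithmic derivative in $\theta$ is nonnegative at the minimum, which means that
$$\sum_j\mathbb EY_j\le n.\tag{3}$$
For a node $v$, let $t_j$ be the position of the first edge of $E_j$ that contains $v$, with $t_j=\ell_j+1$ if there is none. Put
$$F_j=\Pr[Y_j<t_j],\qquad\bar F_j=1-F_j,\qquad q_i=\bar F_i\prod_{j<i}F_j.$$

We claim that some node satisfies
$$\sum_iq_i^\gamma\le0.999.\tag{4}$$
By concavity, $\gamma\bar F_i\le1-F_i^\gamma$. Hence
$$q_i^\gamma\le(\bar F_i^\gamma-\bar F_i)+\frac1\gamma(1-F_i^\gamma)\prod_{j<i}F_j^\gamma.$$
The last terms telescope, and $F_j^\gamma\ge F_j$, so
$$\sum_iq_i^\gamma\le\sum_i(\bar F_i^\gamma-\bar F_i)+\frac1\gamma\Big(1-\prod_jF_j\Big).$$

Now average over $v$. Each position $t\le\ell_j$ equals $t_j$ for at most two nodes. By Lemma 4 and (3), the average of $\sum_j\ln(1/F_j)$ is at most 4. By Jensen's inequality, the average of $\prod_jF_j$ is then at least $e^{-4}>0.018$. In the same way, the average of $\sum_i(\bar F_i^\gamma-\bar F_i)$ is at most $(2(1-\gamma)+2k/n)/\gamma\le0.012/\gamma$. So the average of $\sum_iq_i^\gamma$ is at most $0.994/0.995<0.999$, which proves (4).

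Fix a node $v$ satisfying (4), and classify the vectors $y$ as follows.

*Case 1. There is a least index $i$ with $y_i\ge t_i$.* Truncate each list $E_j$ with $j<i$ to length $t_j-1$, and contract the first $t_i$ edges of $E_i$. The partition for $y$ is a prefix partition of this subproblem, which has $n-t_i$ nodes. Evaluating (2) at the same $\theta$ shows that its potential is at most $q_i\Psi$.

*Case 2. $y_j<t_j$ for all $j$.* Then $\{v\}$ is a block. Truncate every $E_j$ to length $t_j-1$ and delete $v$. The potential does not increase, and at most $r-1$ blocks remain.

By induction and (4), the total is at most $(0.999A_r+A_{r-1})\Psi^\gamma=A_r\Psi^\gamma$. ∎

The deduction of the next theorem from Proposition 5 is Karger's interleaving argument.

**Theorem 6** *Fix $k,\rho\ge2$. In a rank-$\rho$ hypergraph with $k$ nonnegative edge cost functions, $O(n^{0.995k+2})$ cuts are minimum for some nonnegative $\mu\in M$.*

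*Proof* For each pair with $c^j(e)>0$, draw an independent exponential variable $\xi_{ej}$ of rate $c^j(e)$. Let $E_j$ list these edges by increasing $\xi_{ej}$.

Given $\mu$, the times $\min_j\xi_{ej}/\mu_j$ are independent and exponential with rates $c_\mu(e)$. Contracting edges in the order of these times is therefore random contraction for $c_\mu$. Its outcome is a prefix partition with at most $5\rho$ blocks.

By Lemma 1, each cut to be counted is a union of blocks of such a partition with probability at least $n^{-2}$. By Proposition 5, there are always $O(n^{\gamma k})$ such unions. Taking expectations proves the theorem. ∎

## 5 A smaller exponent for edge costs of arbitrary sign

With signed costs, a small edge cost may be a difference of large terms. We first treat coordinate systems in which the terms on the cut stay bounded (Lemmas 7 and 8). We then show that few coordinate systems are needed. All hypergraphs in this section have rank $\rho$ and $L=\tilde O(n)$ edges.

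An *affine system* with $s$ variables assigns the costs
$$w_x(e)=a_{e0}+\sum_{j=1}^sa_{ej}x_j,\qquad x\in\mathbb R^s_{>0}.$$
We call $a_{ej}x_j$, $j\ge1$, the *terms* of $e$. Given constants $1\le\alpha<2$ and $C\ge1$, we say that $x$ is a *witness* for a cut $X$ if
$$w_x\ge0,\quad\lambda(w_x)\ge1,\quad w_x(X)\le\alpha,\quad\sum_{e\in\delta(X)}|a_{ej}|x_j\le C\ \ (1\le j\le s).\tag{5}$$
These conditions imply $1+|a_{e0}|\le C_1$ for all $e\in\delta(X)$, where $C_1=3+sC$. We fix one witness for each cut that has one. Hidden constants may now depend on $s,\alpha,C$ as well.

We often *freeze* a variable $x_j$. This means splitting the cuts into groups and, in each group, replacing every term $a_{ej}x_j$ by its maximum over the witnesses of the group. That maximum is absorbed into $a_{e0}$, so each group gets a system with one variable fewer, and no edge cost decreases. For a small constant $\beta>0$ we use two groupings.

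* *General freezing.* Divide $[0,\infty)$ into intervals, closed on the left, at the points $(\beta/L)(1+\beta)^t$, $t=0,1,\dots$, up to the first point that exceeds $C$. Two values of $x_j$ are *equivalent* if for every edge $e$ they put $|a_{ej}|x_j$ in the same interval. This gives $\tilde O(L)$ groups.
* *Cheap freezing.* If all values of $x_j$ under consideration are within a factor $L^{O(1)}$ of each other, group them within factors $1+\beta$. This gives $O(\log L)$ groups.

In both cases, (5) shows that the cost of a cut at its own witness grows by at most $\beta(1+C)$. We always choose $\beta$ so small that (5) still holds afterwards, with a new constant $\alpha<2$.

**Lemma 7** *If $a_{ej}\ge0$ for all $e$ and all $j\ge1$, then $\tilde O(n^{\gamma s+6})$ cuts have a witness. The constants $a_{e0}$ may have any sign.*

*Proof* We use induction on $s$, for all $\alpha<2$. For $s=0$, Lemma 1 gives $O(n^4)$. Let $s\ge1$, and choose $\eta=\Theta(1/L)$ such that $1/\eta$ is an integer and $(sC_1+1)\eta L\le2-\alpha$. Put $m_e=1+|a_{e0}|$. Call a term of $e$ *visible* if it lies in $[\eta m_e,m_e]$.

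*Case 1. At the witness, some edge has two visible terms.* There are $O(L)$ choices for this edge and the two indices. Each choice determines both variables within a factor $O(L)$. Freeze both cheaply and apply induction. This gives $\tilde O(n^{1+\gamma(s-2)+6})$ cuts, which is within the bound.

*Case 2. Every edge has at most one visible term.* Define
$$\hat w_x(e)=\min\Big\{1,\ a_{e0}+s\eta m_e+\max_ja_{ej}x_j\Big\}.$$
If some term of $e$ exceeds $m_e$, then $\hat w_x(e)=1$. Otherwise all terms but at most one are below $\eta m_e$. In both situations,
$$\min\{1,w_x(e)\}\le\hat w_x(e)\le w_x(e)+s\eta m_e.$$
Thus $\lambda(\hat w_x)\ge1$ and $\hat w_x(X)\le\alpha+sC_1\eta L$.

Make copies $(e,t)$ of each edge, for integers $0\le t<1/\eta$. Call $(e,t)$ *present* at $x$ if
$$a_{e0}+s\eta m_e+a_{ej}x_j>t\eta\quad\text{for some }j.$$
Exactly $\lceil\hat w_x(e)/\eta\rceil$ copies of $e$ are present. In the unweighted hypergraph of present copies, every cut therefore has size at least $1/\eta$, and $X$ has size at most $2/\eta$. For each $j$, the set of copies that satisfy the inequality grows with $x_j$. So the present copies form a union of prefixes of $s$ lists that do not depend on $x$.

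Order all $L/\eta=O(L^2)$ copies uniformly at random. Contracting the present copies in this order is random contraction, so $X$ survives with probability at least $n^{-4}$. The outcome is a prefix partition of the $s$ lists restricted to some initial segment of the random order. By Proposition 5, at most $O(L^2n^{\gamma s})$ outcomes are possible over all $x$. Taking expectations gives $O(L^2n^{\gamma s+4})$ cuts. ∎

The next proof rests on the following observation. If a variable has a substantial negative term on the cut, then increasing it much further would make an edge cost negative. This limits such variables so strongly that they are almost determined by the others.

**Lemma 8** *In any affine system with $s$ variables, $\tilde O(n^{200s/201+6})$ cuts have a witness.*

*Proof* We again use induction on $s$, with the same base case. Put $\eta=\beta/L$, and call a term *small* if its absolute value is below $\eta$. Equivalent values of a variable have the same small terms.

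*Case 1. Some edge of $\delta(X)$ has two terms that are not small.* Their absolute values lie in $[\eta,C]$. As before, we choose the edge and the indices, freeze both variables cheaply, and apply induction.

In the remaining cases, every edge of $\delta(X)$ has at most one term that is not small. Let
$$J=\{j:\ a_{ej}x_j\le-2s\eta\text{ for some }e\in\delta(X)\}.$$
We treat each of the $2^s$ possible sets $J$ separately.

*Case 2. $|J|\ge s/201$.* Group the cuts by the equivalence classes of the variables outside $J$. There are $\tilde O(L^{s-|J|})$ groups.

Let $x$ and $x'$ be the witnesses of cuts $X$ and $X'$ in one group. Choose $j\in J$ to maximize $R=x'_j/x_j$, and suppose $R\ge1$. Take $e\in\delta(X)$ with $a_{ej}x_j\le-2s\eta$. Every other term of $e$ is small at $x$, and hence at most $R\eta$ at $x'$. For indices in $J$ this follows from the choice of $j$, and for the others from equivalence. Therefore
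$$0\le w_{x'}(e)\le C_1+sR\eta-2sR\eta,$$
so $R=O(L)$. By symmetry, each variable in $J$ varies by a factor $O(L)$ within the group.

Freeze the variables outside $J$ according to the groups just formed, and those in $J$ cheaply. No variable remains, so Lemma 1 bounds the total by $\tilde O(n^{s-|J|+4})$. This is within the claimed bound.

*Case 3. $|J|<s/201$.* Apply general freezing to the variables in $J$. Then replace every negative coefficient of a remaining variable by zero. No edge cost decreases, and this replacement increases the cost of $X$ by at most $2s^2\beta$. For small $\beta$, Lemma 7 applies to each of the $\tilde O(L^{|J|})$ groups. The resulting exponent is
$$|J|+\gamma(s-|J|)+6\le\Big(0.995+\frac{0.005}{201}\Big)s+6=\frac{200}{201}s+6.\qquad∎$$

It remains to choose coordinates. We take a basis of maximum determinant, as for barycentric spanners [4], but give preference to the edges of a small fixed set $Q$. Basis edges from $Q$ can be chosen in few ways. The other basis edges turn out to be negative together at a point where all edges of $Q$ are nonnegative. This restricts them, by an argument familiar from random sampling and shallow cuttings [6, 13].

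We use one standard consequence of the Upper Bound Theorem: for fixed $d$, a $d$-polytope with $N$ facets is a union of $O(N^{\lfloor d/2\rfloor})$ simplices (see [6]).

**Theorem 9** *For fixed $k,\rho\ge2$, every rank-$\rho$ hypergraph with $k$ real edge cost functions satisfies $|\mathcal S|=O(n^{0.999k+7})$.*

*Proof* Take the hypergraph of Lemma 2. Add a cost function equal to 1 on every edge, and give it the parameter value $1/(10L)$. Then every $X\in\mathcal S$ has a vector $\mu$ with
$$c_\mu\ge\frac1{10L},\qquad\lambda(c_\mu)\ge1,\qquad c_\mu(X)\le1.2.$$
As before, assume that the vectors $c(e)$ span $\mathbb R^D$, where now $D\le k+1$.

Let $r=n^{1/402}$. There are $O(L^D)$ sets of the form $\{e:c_\nu(e)<0\}$. Choose a set $Q$ of $\tilde O(r)$ edges that meets all those of size greater than $L/r$, and add $D$ edges whose vectors span $\mathbb R^D$. At any point of the cone
$$K=\{\nu:\ c_\nu(f)\ge0\text{ for all }f\in Q\},$$
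at most $L/r$ edges are negative.

The cone $K$ is pointed, so it is a union of $O(|Q|^{D/2})$ cones with at most $D$ generators each. For each of these cones, let $W$ be the set of edges that are negative at some generator. Then $|W|\le DL/r$. For every $\nu\in K$, one of the sets $W$ contains all edges that are negative at $\nu$.

Fix $X$ and its vector $\mu$. From the vectors
$$\frac{c(e)}{c_\mu(e)}\quad(e\in\delta(X)),\qquad\frac{2D\,c(f)}{c_\mu(f)}\quad(f\in Q),$$
choose a basis whose determinant has maximum absolute value. Suppose it uses $b_1,\dots,b_s$ from the second family and $b_{s+1},\dots,b_D$ from the first. Write $c(e)=\sum_ja_{ej}c(b_j)$ and $x_j=c_\mu(b_j)>0$. Then $c_\mu(e)=\sum_ja_{ej}x_j$, and the coefficients depend only on the edges $b_j$. Cramer's rule and maximality give
$$|a_{ej}|x_j\le2D\,c_\mu(e)\qquad(e\in\delta(X),\ 1\le j\le D),\tag{6}$$
$$|a_{fj}|x_j\le c_\mu(f)/(2D)\qquad(f\in Q,\ j>s).\tag{7}$$

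Define $\nu$ by $c_\nu(b_j)=x_j$ for $j\le s$ and $c_\nu(b_j)=-x_j$ for $j>s$. By (7), every $f\in Q$ has
$$c_\nu(f)=c_\mu(f)-2\sum_{j>s}a_{fj}x_j\ge0.$$
So $\nu\in K$, and $b_{s+1},\dots,b_D$ lie in a common set $W$. For a given $s$, the number of possible bases is therefore
$$O\big(|Q|^{s+D/2}(L/r)^{D-s}\big)=\tilde O\big(r^{2s-D/2}n^{D-s}\big).$$

Now fix a basis. By (6), $x$ is a witness for $X$ with $a_{e0}=0$, $\alpha=1.2$ and $C=3D$. For $j>s$ we have $b_j\in\delta(X)$, so $1/(10L)\le x_j\le1.2$, and these variables can be frozen cheaply. By Lemma 8, the basis accounts for $\tilde O(n^{s-s/201+6})$ cuts.

Since $r^{2s}=n^{s/201}$, the product of the two bounds does not depend on $s$. We obtain
$$|\mathcal S|=\tilde O\big(n^{D-D/804+6}\big).$$
The theorem follows because $D\le k+1$ and $803/804<0.999$. ∎

Distinct facets come from distinct cuts, so Theorems 3 and 9 give:

**Corollary 10** *For fixed $k,\rho\ge2$, the combinatorial facet complexity over $M$ is both $\tilde O(n^k)$ and $O(n^{0.999k+7})$.*

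## 6 A lower bound for four or more edge cost functions

We construct four lists on $O(B)$ nodes such that $E(y)$ is a spanning tree for $\Omega(B^{2+\kappa})$ vectors $y$. We then turn these trees into cuts. The trees consist of two partial rotations of a circle, an idea suggested by the pseudogroups of rotations studied by Levitt [12]. In this section, intervals denote sets of integers.

Let $0<p<N$, $1\le d<N$ and $i,j\in\mathbb Z_N$. Form a multigraph on $\mathbb Z_N$ with *rotation edges* $\{x,x+p\}$ for $x\notin[0,d)$, and *links* $\{i+t,j+t\}$ for $0\le t<d-1$. It has $N-1$ edges. We call $(N,p,d,i,j)$ a *configuration* if this multigraph is a tree. A configuration is *balanced* if $N/4\le p\le3N/4$ and $d\le N/8$.

The first lemma unrolls a configuration onto the line.

**Lemma 11** *Given a balanced configuration, put $q=N-p$. Draw arrows $x\to x+p$ for $x<0$ and $x\to x-q$ for $x\ge d$. There are $i'\in[N,2N)$ and $j'\in(-2N,-N]$ such that, on every interval containing $[j',i'+d-1)$, the arrows and the links $\{i'+t,j'+t\}$, $0\le t<d-1$, form a tree. They can be chosen so that at most 16 balanced configurations give the same tuple $(p,q,d,i',j')$.*

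*Proof* From any integer the arrows lead into $[-q,p)$, where they agree with the rotation edges. These contain no cycle, so every $x$ leads to a sink $\phi(x)\in[0,d)$. Any interval containing $[-q,p)$ is closed under the arrows. On such an interval, and likewise on the circle, we get a tree exactly when the links form a tree on the sinks of their ends.

For $d\le x<N$, the arrows from $x$ and from $x-N$ have the same head. So on $[d-N,N)$ the map $\phi$ agrees with the sink map of the circle. Lift $i$ to $i_0\in[d-q,d+p)$ and $j$ to $j_0\in(-q-d,p-d]$. Since $2d\le\min\{p,q\}$, all ends $i_0+t$ and $j_0+t$ lie in $[d-N,N)$.

We also have $\phi(x+q)=\phi(x)$ for $x\ge d-q$, and $\phi(x-p)=\phi(x)$ for $x<p$. So we may take $i'\in[N,N+q)$ congruent to $i_0$ modulo $q$, and $j'\in(-N-p,-N]$ congruent to $j_0$ modulo $p$. As $p,q\ge N/4$, each of $i_0,j_0$ is determined by the tuple up to four choices. ∎

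To count configurations, we show that each has $\Omega(T^4)$ children about $T$ times as large, for every large power of two $T$. Summing over these scales raises the growth exponent above 4.

**Lemma 12** *There is $\kappa>0$ such that the number $f(B)$ of balanced configurations with $N\le B$ is $\Omega(B^{4+\kappa})$.*

*Proof* Take a balanced configuration, and its tree on $[j',i'+d-1)$ from Lemma 11. Contracting the links amounts to reducing modulo $N'=i'-j'\in[2N,4N)$. The arrows $x\to x+p$ become rotation edges, and the arrows $x\to x-q$ become links. Hence $(N',p,i',d,d-q)$ is a configuration. We represent $\mathbb Z_{N'}$ by $U=[j'+d-1,i'+d-1)$. This interval contains $[0,i')$ and all link ends $d+t$ and $d-q+t$, $0\le t<i'-1$.

Let $T\ge8$ be a power of two. Choose $h\in[T,2T)$, an integer $g$ coprime to $h$ with $h/3\le g\le2h/3$, and $s,s'\in[0,T)$. Coprime pairs have positive density, so for large $T$ there are $\Omega(T^4)$ choices. Let $h'\in[h,2h)$ and $g'$ satisfy $hg'-gh'=1$, and put
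$$N^*=h(N'-p)+h'p,\qquad p^*=g(N'-p)+g'p.$$
The *child* is $(N^*,\,p^*,\,i',\,d-sp^*,\,d-q-s'p^*)$.

We have $hN'\le N^*<2hN'<16TN$ and $i'<N'\le N^*/8$. The ratio $p^*/N^*$ lies between $g/h$ and $g/h+1/(hh')$. So the child satisfies the balance inequalities.

To see that the child is a tree, note that
$$hp^*\equiv p,\qquad h'p^*\equiv p-N'\pmod{N^*}.\tag{8}$$
For $x\in U$, let $h(x)=h$ if $x+p\in U$, and $h(x)=h'$ otherwise. By (8), $h(x)$ steps of length $p^*$ lead from $x$ to the representative in $U$ of $x+p$ modulo $N'$. We claim that
$$\text{the numbers }x+tp^*\ \ (x\in U,\ 0\le t<h(x))\text{ represent each residue modulo }N^*\text{ once.}\tag{9}$$
Their residues are closed under adding $p^*$, and hence under adding $p$. They include the interval $U$, of length at least $p$, so they cover $\mathbb Z_{N^*}$. There are exactly $N^*$ pairs $(x,t)$, which proves (9).

Thus the rotation edges of the child arise as follows. Replace every pair $\{x,x+p\}$ of $\mathbb Z_{N'}$ by a path of length $h(x)$, and delete the first edge of that path if $x\in[0,i')$. Since $s,s'<h$, each $x\in U$ remains joined to $x-sp^*$ and to $x-s'p^*$. So the child is connected. Having $N^*-1$ edges, it is a tree.

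Next we show that each child arises in $O(1)$ ways, over all $T$. Fix a child. It determines $i'$, the lattice $\Lambda=\{(x,t)\in\mathbb Z^2:x+tp^*\equiv0\pmod{N^*}\}$, and the box
$$|x|<4i',\qquad-2N^*/i'<t<0.$$
For any way of producing the child we have $i'<N'<4i'$. So the lattice points $(p,-h)$ and $(p-N',-h')$ lie in the box, and the sides of the box are shorter than $8N'$ and $16h$.

By (9), two distinct points of $\Lambda$ cannot differ by less than $N'$ in the first coordinate and less than $h$ in the second. So the box contains at most 128 lattice points, and there are at most $128^2$ possibilities for $(p,N',h,h')$. Each determines $T$, $g$ and $j'$. By (9) again, the last two entries of the child determine $(d,s)$ and $(d-q,s')$. Lemma 11 then leaves at most 16 parents.

It follows that for some constant $a>0$ and every finite set $\mathcal T$ of large powers of two,
$$f(B)\ge a\sum_{T\in\mathcal T}T^4f\big(B/(16T)\big).$$
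Choose $\mathcal T$ with $a|\mathcal T|>16^4$, and then $\kappa>0$ with $a\sum_{T\in\mathcal T}T^4(16T)^{-4-\kappa}\ge1$. The configuration $(8,3,1,0,0)$ shows that $f(8)\ge1$. Take $a'>0$ such that $f(B)\ge a'B^{4+\kappa}$ for $8\le B\le128\max\mathcal T$. The recurrence extends this inequality to all $B\ge8$. ∎

**Theorem 13** *There is an absolute constant $\kappa>0$ with the following property. For each fixed $k\ge4$ there are graphs with at most $n$ nodes and $k$ positive edge cost functions whose facet complexity, over positive parameters, is $\Omega(n^{(2+\kappa)\lfloor k/4\rfloor})$.*

*Proof* Let $B$ be a large integer. Lemmas 11 and 12 give $\Omega(B^{4+\kappa})$ tuples $(p,q,d,i',j')$ with $p+q\le B$. The triple $(p,q,r)$, where $r=i'-j'$, takes $O(B^3)$ values. Fix a triple that occurs with $\Omega(B^{1+\kappa})$ pairs $(d,j')$.

Take the nodes $[-2B,5B]$, and an extra node $v_z$ for each $z\in[-2B,B]$. Define four lists. For each pair $(d,j')$ and each $u\in[0,B]$, select the following prefixes.

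| Edges | Range | Order of $z$ | Prefix |
|---|---|---|---|
| $\{z,z+p\}$ | $-2B\le z\le B$ | increasing | $z<u$ |
| $\{z,z-q\}$ | $0\le z\le5B$ | decreasing | $z\ge u+d$ |
| $\{z,v_z\}$ | $-2B\le z\le B$ | increasing | $z<u+j'+d-1$ |
| $\{v_z,z+r\}$ | $-2B\le z\le B$ | decreasing | $z\ge u+j'$ |

Their union is the tree of Lemma 11 translated by $u$, with each link subdivided by a node $v_z$ and all other $v_z$ attached as leaves. The prefix lengths determine $u,d,j'$. So $\Omega(B^{2+\kappa})$ vectors $y$ give spanning trees.

Glue $\lfloor k/4\rfloor$ copies of this construction at one node, and add empty lists if needed. We obtain $k$ lists on $O(B)$ nodes and a set $\mathcal Y$ of $\Omega(B^{(2+\kappa)\lfloor k/4\rfloor})$ vectors for which $E(y)$ is a spanning tree.

Now form a random double cover. Replace each node $v$ by $(v,0)$ and $(v,1)$. For each list entry $e=\{v,v'\}$, draw an independent uniform bit $\sigma_e$, and join $(v,b)$ to $(v',b+\sigma_e)$ for $b\in\mathbb Z_2$. Each tree $E(y)$ lifts to two disjoint trees, and so defines a bipartition.

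Two vectors $y,y'\in\mathcal Y$ define the same bipartition only if the bits on $E(y')\setminus E(y)$ take values prescribed by the bits on $E(y)$. This has probability $2^{-\|y-y'\|_1/2}$. Since $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$, some choice of bits gives at most $6^k|\mathcal Y|$ ordered pairs with equal bipartitions. By the Cauchy–Schwarz inequality, there are then at least $|\mathcal Y|/6^k$ distinct bipartitions.

Let $\Gamma$ exceed the number of edges of the cover. Give both lifts of the $t$-th edge of list $j$ the cost $\Gamma^{-t}$ in criterion $j$, and cost zero in the other criteria. For $\mu_j=\Gamma^{y_j}$, each lifted edge of $E(y)$ costs at least 1, while all other edges together cost less than 1. So the bipartition of $y$ is the unique minimum.

This remains true after adding a sufficiently small positive cost, in every criterion, to every pair of nodes. Each of the distinct bipartitions therefore defines its own facet. ∎

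## 7 Conclusion

For fixed rank and a fixed number $k\ge2$ of real cost functions, we have bounded the number of SND cuts over the relevant region by $\tilde O(n^k)$ and by $O(n^{0.999k+7})$. With Theorem 13, this places the worst-case exponent between $(1/2+\kappa/4)k-O(1)$ and $0.999k+7$.

The numerical gains in the coefficient of $k$ are small, and we have not optimized them. As stated, Theorem 6 improves on Theorem 3 for $k\ge400$, and Theorem 9 does so for $k\ge7000$. The value of $\kappa$ given by our proof is also very small.

**Open Problem** What is the correct coefficient of $k$ in the exponent, and is it the same for signed and for nonnegative costs?

## Appendix

*Proof of Lemma 1* We may assume $n>5\rho$. Put $g(t)=(t-4\rho)^{-2\alpha}$. Suppose that $t>5\rho$ nodes remain and that $X$ has survived so far. Let the next contraction reduce the number of nodes by $z$, where $1\le z<\rho$, and let $q$ be the probability that it destroys $X$.

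Every singleton cut of the current hypergraph costs at least $\lambda(w)$, and an edge of current size $z+1$ crosses $z+1$ of these cuts. Hence
$$q\le\frac\alpha t\,\mathbb E(z+1)\le\frac{2\alpha}t\,\mathbb Ez.$$
By convexity, $g(t-z)/g(t)\ge1+2\alpha z/(t-4\rho)$. Using $2\alpha\le4$, we get
$$\mathbb E\Big[\mathbf 1_{X\text{ survives the step}}\,\frac{g(t-z)}{g(t)}\Big]\ge1-q+\frac{2\alpha(\mathbb Ez-\rho q)}{t-4\rho}\ge1-q+\frac{qt-4\rho q}{t-4\rho}=1.$$
So the expectation of $g(t)$ times the indicator of survival never decreases. When the process stops, more than $4\rho$ nodes remain, and thus $g(t)\le1$. The survival probability is therefore at least $g(n)\ge n^{-2\alpha}$. At most $2^{5\rho}$ cuts survive in any run, which gives the counting bound. ∎

## References

1. Aissi, H., Mahjoub, A.R., McCormick, S.T., Queyranne, M.: Strongly polynomial bounds for multiobjective and parametric global minimum cuts in graphs and hypergraphs. Math. Program. **154**, 3–28 (2015)
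2. Aissi, H., McCormick, S.T., Queyranne, M.: Faster algorithms for next breakpoint and max value for parametric global minimum cuts. In: IPCO 2020. arXiv:1911.11847
3. Aronov, B., Pellegrini, M., Sharir, M.: On the zone of a surface in a hyperplane arrangement. Discrete Comput. Geom. **9**, 177–186 (1993)
4. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**, 97–114 (2008)
5. Beideman, C., Chandrasekaran, K., Xu, C.: Multicriteria cuts and size-constrained $k$-cuts in hypergraphs. arXiv:2006.11589 (2020)
6. Clarkson, K.L.: A randomized algorithm for closest-point queries. SIAM J. Comput. **17**, 830–847 (1988)
7. Cong, Y., Xu, C., Zhao, Y.: Derandomizing Karger's contraction algorithm for matroids. arXiv:2608.16298 (2026)
8. Jambulapati, A., Lee, J.R., Liu, Y.P., Sidford, A.: Sparsifying sums of norms. In: FOCS 2023. arXiv:2305.09049
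9. Karger, D.R.: Enumerating parametric global minimum cuts by random interleaving. In: STOC 2016, pp. 542–555
10. Karger, D.R., Stein, C.: A new approach to the minimum cut problem. J. ACM **43**, 601–640 (1996)
11. Kogan, D., Krauthgamer, R.: Sketching cuts in graphs and hypergraphs. In: ITCS 2015. arXiv:1409.2391
12. Levitt, G.: La dynamique des pseudogroupes de rotations. Invent. Math. **113**, 633–670 (1993)
13. Matoušek, J.: Reporting points in halfspaces. Comput. Geom. **2**, 169–186 (1992)
14. Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. **28**, 1460–1509 (1999)
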